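\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}

\title{\Large\bf Multi-level reflecting Brownian motion with quadratic energy cost:
each additional level gains one logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-level reflecting Brownian motion models a server which saves energy by choosing among finitely many speeds according to its backlog. We ask how well it can do with $k$ levels. The cost is the stationary mean backlog plus the excess energy under a quadratic power law. The variance is bounded below, and after scaling a single parameter $K$ remains, the price of wasted capacity. If the drift is unrestricted, the minimal cost is bounded in $K$. We prove that with $k\ge2$ levels it equals $3\Lambda^{1/3}+O(\Lambda^{-1/3})$, uniformly in $k$, whenever the $(k-1)$-fold iterated logarithm $\Lambda$ of $K$ is at least one. The lower bound holds for every stationary control with $k$ drift values, including history-dependent ones. To come within a small $\delta$ of the unrestricted optimum, $\log^*K+\Theta(\delta^{-1/2})$ levels are necessary and sufficient. We also consider the $M/M/1$ queue with a controlled arrival rate and a concave reward which has positive slope and negative curvature at capacity. For each $k\ge2$, we find the exact asymptotics of the least mean queue length that $k$ rates can attain under a small regret. Its order was previously known for two rates and for unrestricted rates.
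\end{abstract}

\noindent{\bf Keywords:} reflecting Brownian motion, multi level, energy saving, drift control, lower bound, iterated logarithm, two-price policy.

\noindent{\bf MSC Classification:} 60K25, 60J60, 90B22, 93E20

\section{Introduction}\label{sec:intro}

The subject of this paper is the $k$-level semi-martingale reflecting Brownian motion (SRBM) of Miyazawa \cite{Miya-SRBM}. Its state space, the nonnegative half-line, is cut into $k$ intervals called levels, and its drift and variance are constant on each of them. It has its origin in a queue whose server saves energy by changing speed at a threshold \cite{Miya-queue}, and it is the heavy traffic limit of the multi-level queues of \cite{AtarMiya,KMS}. Its stationary distribution is computed in \cite{Miya-SRBM}, first for $k=2$ and then for all $k$. Section 5.2 of that paper proposes to reach general state-dependent coefficients through approximation by simple functions. The density formula conjectured there is proved in \cite{Miya-general}.

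These results evaluate a given system. They leave open how much the passage from two levels to $k$ levels improves the energy saving, and whether some fixed number of levels is essentially as good as a general drift. We answer both questions for a quadratic power law.

The two extreme cases are understood in closely related models. Berry and Gallager \cite{BerryGall} show for a fading channel that an excess power $\eps$ forces a delay of order at least $\eps^{-1/2}$. Policies which divide the buffer into two regions come within a logarithmic factor of this bound (see \cite{BerryGall,Neely}). For pricing in a queue of size $n$, Kim and Randhawa \cite{KimRand} show that a static price loses revenue of order $n^{1/2}$, that dynamic prices lose order $n^{1/3}$, and that two prices attain the latter order up to a logarithmic factor. See \cite{BMZ} for a counterpart in loss systems. The closest work is that of Qu and Varma \cite{QuVarma} on the $M/M/1$ queue with a controlled arrival rate and a strictly concave reward. They prove that the least mean queue length under regret $\eps$ has order $\eps^{-1/2}$, and that two-rate policies need order at least $(\eps^{-1}\log\eps^{-1})^{1/2}$. They remove the logarithm by a fully dynamic policy, whose rate changes gradually with the queue length. We know of no earlier result which gives the order for $3\le k<\infty$ rates.

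We show that no fixed $k$ removes the loss, and that each additional level replaces the logarithm in it by the next iterated logarithm. Write $\log_i$ for the $i$-fold iterated logarithm, and $\log^*K$ for the number of logarithms needed to bring $K$ down to $1$. In the normalization of Section \ref{sec:problem}, Theorem \ref{thr:k} shows that the minimal cost with $k\ge2$ levels is asymptotic to
\[
 3(\log_{k-1}K)^{1/3}
\]
as the price $K$ of wasted capacity grows. The unrestricted minimal cost converges to $3.71\ldots$ in the same limit. Theorem \ref{thr:number} shows that $\log^*K+\Theta(\delta^{-1/2})$ levels are necessary and sufficient for a small additive loss $\delta$, uniformly in $K\ge1$. The lower bounds count only the distinct values of the drift in a stationary control. So they cannot be beaten by hysteresis, by randomization or by raising the variance on some levels.

Theorem \ref{thr:queue} treats the $M/M/1$ queue, for a concave reward with positive slope and negative curvature at capacity. For each $k\ge2$, the least mean queue length is asymptotic to an explicit constant times $(\eps^{-1}\log_{k-1}\eps^{-1})^{1/2}$. Moreover, $k(\eps)$ rates allow asymptotic optimality if and only if $k(\eps)-\log^*(1/\eps)\to\infty$.

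Our upper bounds use the stationary density of \cite{Miya-SRBM}. The lower bounds use the generalized Ito formula in a verification argument, a method which is standard in drift control (e.g., see \cite{AHS}). The new ingredient is Lemma \ref{lem:gap}: in a cheap control, each positive drift is at most exponential in the next smaller one. The Airy function in the unrestricted problem is familiar from drift control with quadratic cost (e.g., see \cite{AtaBarj}), and the exponent in $\delta^{-1/2}$ is the usual one of quantization theory \cite{GrayNeuh}. Iterated logarithms also occur in demand learning with few price changes \cite{CSW}, whereas all parameters are known here.

The rest of the paper has four sections. Section \ref{sec:problem} formulates the problem and states three lemmas. Section \ref{sec:main} contains the theorems and their proofs. The three lemmas are proved in Section \ref{sec:prelim}, and Section \ref{sec:concluding} discusses a consequence and the scope of the results. The appendix collects the facts we use on the Ito formula and the Airy function.

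\section{Problem and preliminary lemmas}\label{sec:problem}

On a stochastic basis with a standard Brownian motion $W(\cdot)$, consider adapted processes satisfying
\begin{equation}\label{eq:SIE}
 Z(t)=Z(0)+\int_0^t\Sigma(s)\,dW(s)+\int_0^tB(s)\,ds+Y(t)\ge0,\qquad t\ge0.
\end{equation}
The regulator $Y(\cdot)$ is continuous and nondecreasing, starts at $0$, and increases only when $Z(t)=0$.

\begin{condition}\label{cond:control}
The processes $B(\cdot)$ and $\Sigma(\cdot)$ are progressively measurable, $\Sigma^2(t)\ge2$, the distribution of $(Z(t),B(t),\Sigma(t))$ does not depend on $t$, and $\E[Z(0)+B^2(0)+\Sigma^2(0)]<\infty$.
\end{condition}

\begin{definition}
A solution of \eqref{eq:SIE} under Condition \ref{cond:control} is called a \emph{stationary control}. It is called a \emph{$k$-speed control} if $B(0)$ almost surely takes at most $k$ values.
\end{definition}

Write $Z=Z(0)$, $B=B(0)$ and $y=\E[Y(1)]$. Taking expectations in \eqref{eq:SIE} gives $y=-\E[B]$. For $K\ge1$, the cost of the control is
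\begin{equation}\label{eq:cost}
 J_K=\E[Z]+\E[B^2]+Ky .
\end{equation}

\begin{remark}\label{rem:energy}
Suppose that work arrives at rate $\lambda$, and that a server running at speed $\mu=\lambda-B$ consumes power $\mu^2$. Its mean power exceeds the ideal value $\lambda^2$ by $\E[B^2]+2\lambda y$. Suppose also that backlog costs $\gamma$ per unit and that the variance is at least $2v$. Put $Z(t)=s\widetilde Z(vt/s^2)$ with $s^3=v^2/\gamma$. Then the sum of the backlog cost and the excess power is $(v\gamma)^{2/3}$ times the cost \eqref{eq:cost} of $\widetilde Z(\cdot)$, with $K=2\lambda(v\gamma)^{-1/3}$. Thus the constant $2$ in Condition \ref{cond:control} is a normalization, and $K$ is large when energy is expensive relative to delay.
\end{remark}

A \emph{$k$-level drift} is a right-continuous function $b$ on $\R_+=[0,\infty)$ which is constant on each of at most $k$ intervals partitioning $\R_+$, and negative on the unbounded one. Let $\|b\|=\sup_x|b(x)|$. We use the following result of \cite[Lemma 2.2, Theorem 3.2 and Corollary 3.1]{Miya-SRBM}; see also \cite[Theorem 3.1]{Miya-general}. For such a $b$, equation \eqref{eq:SIE} with $B(t)=b(Z(t))$ and $\Sigma^2\equiv2$ has a stationary weak solution, and its marginal density $h$ satisfies
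\begin{equation}\label{eq:density}
 h(x)=h(0)\exp\Big(\int_0^xb(v)\,dv\Big),\qquad x\ge0 .
\end{equation}
This solution is a $k$-speed control with $y=-\int_0^\infty h'(x)dx=h(0)$. We denote its cost by $J_K(b)$.

Let $U_k(K)$ be the infimum of $J_K(b)$ over $k$-level drifts. Let $V_k(K)$ and $V_\infty(K)$ be the infima of $J_K$ over $k$-speed controls and over all stationary controls, respectively. The least cost of a $k$-level SRBM with level-dependent variances $\sigma_j^2\ge2$ lies between $V_k(K)$ and $U_k(K)$.

For $x\ge0$, define
\[
 \log_0x=x,\qquad \log_{i+1}x=\log\max(1,\log_ix),\qquad \log^*x=\min\{i\ge0;\ \log_ix\le1\}.
\]
Then $\log_ix$ is nondecreasing in $x$ and nonincreasing in $i$, and
\begin{equation}\label{eq:logstar}
 \log^*(\log_ix)=\max(0,\log^*x-i).
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The lower bounds use only two properties of a control. We isolate them so that the same proofs apply to a queue. A \emph{test function} is a nonincreasing, convex and Lipschitz function $u:\R_+\to\R$, and $u'$ denotes its right derivative.

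\begin{definition}
Let $Z\ge0$ and $B$ be random variables with $\E[Z+B^2]<\infty$, and let $y,\theta\ge0$. The triple $(Z,B,y)$ is \emph{balanced with mesh $\theta$} if
\begin{align}
 &\E[Bu(Z)]+u(0)y\ge\E[-u'(Z)] &&\text{for all bounded test functions $u$},\label{eq:balance}\\
 &\Prob[Z\in I]\le(|I|+\theta)\,\E[|B|] &&\text{for all bounded intervals $I\subset\R_+$}.\label{eq:spread}
\end{align}
\end{definition}

\begin{lemma}\label{lem:balance}
The triple $(Z,B,y)$ of a stationary control is balanced with mesh $0$.
\end{lemma}

For the queue, the cost of a drift will be only locally quadratic. So, for $c_0\in(0,1]$, $R\in(0,\infty]$ and $K\ge1$, we assign to a balanced triple the cost
\begin{equation}\label{eq:J}
 J=\E[Z+\varphi(B)]+Ky,\qquad \varphi(v)=\begin{cases}v^2,&|v|\le R,\\ c_0v^2,&|v|>R.\end{cases}
\end{equation}
For stationary controls we always take $c_0=1$ and $R=\infty$, so that $J=J_K$.

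The choices $u\equiv\pm1$ in \eqref{eq:balance} show that $\E[B]=-y$. For a bounded test function with $u(0)\le K$, \eqref{eq:balance} gives
\begin{equation}\label{eq:verify}
 J\ge\E\big[Z-u'(Z)+\varphi(B)-Bu(Z)\big].
\end{equation}
If $B$ is bounded, then $u$ need not be bounded: apply \eqref{eq:verify} to $\max(u,-n)$ and use dominated convergence. By a \emph{value} of $B$ we mean a number which $B$ takes with positive probability.

\begin{lemma}\label{lem:gap}
Let $(Z,B,y)$ be balanced, let $B$ lie in a finite set, and let $V\ge\max(1,J)$.

\noindent (i) If $0\le a<A\le K$ and $B$ has no value in $(a,A)$, then $c_0A\le V^2e^{aV}$.

\noindent (ii) If $a\ge0$ and $B$ has at most $m$ values in $(a,\infty)$, then
\begin{equation}\label{eq:tower}
 \log_{m+1}K\le Va+\log(eV^3/c_0).
\end{equation}
\end{lemma}

In the other direction, one new level at the bottom of the state space reduces the effective price of wasted capacity from $K$ to about $\log K$.

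\begin{lemma}\label{lem:add}
Let $b$ be a $j$-level drift, and let $K\ge1$.

\noindent (i) For $A>0$, there is a $(j+1)$-level drift $\tilde b$ with $\|\tilde b\|\le\max(\|b\|,A)$ and
\[
 J_K(\tilde b)\le J_{A+1}(b)+A^{-1}\log K .
\]
(ii) If $i\ge0$, $H\ge2$ and $(\log_iK)^4\le H$, there is a $(j+i)$-level drift $\tilde b$ with $\|\tilde b\|\le\max(\|b\|,H,(\log K)^4)$ and
\[
 J_K(\tilde b)\le J_H(b)+18H^{-3/4}.
\]
\end{lemma}

The proofs of these three lemmas are given in Section \ref{sec:prelim}.

\section{Minimal cost of multi-level SRBM}\label{sec:main}

\subsection{Minimal cost for $k$ levels}

For one level with drift $-\beta<0$, the density \eqref{eq:density} is exponential, and
\begin{equation}\label{eq:one}
 J_K(b)=\beta^{-1}+\beta^2+K\beta .
\end{equation}
Hence $U_1(K)\sim2\sqrt K$ as $K\to\infty$, where $\sim$ means that the ratio tends to $1$. Our first theorem covers more levels.

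\begin{theorem}\label{thr:k}
There is an absolute constant $C$ such that, for all $k\ge2$ and all $K$ with $\Lambda\equiv\log_{k-1}K\ge1$,
\[
 3\Lambda^{1/3}-C\Lambda^{-1/3}\le V_k(K)\le U_k(K)\le3\Lambda^{1/3}+C\Lambda^{-1/3}.
\]
\end{theorem}

\begin{remark}
The SRBM constructed below has drift about $-\Lambda^{-1/3}$ on its top level and about $\Lambda^{2/3}$ on the next one, which has length about $\Lambda^{1/3}$. The other $k-2$ levels have total length $O(1/\Lambda)$, and their drifts grow like a tower of exponentials toward the origin.
\end{remark}

\subsection{Proof of Theorem \ref{thr:k}}

We prove the two bounds in slightly stronger forms, which will be needed for the queue.

\begin{lemma}\label{lem:upper}
If $k\ge2$ and $\Lambda=\log_{k-1}K\ge1$, there is a $k$-level drift $b$ with $\|b\|\le(\log K)^4$ and $J_K(b)\le3\Lambda^{1/3}+C\Lambda^{-1/3}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
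There is a $\Lambda_0$, depending only on $c_0$, with the following property. Let $k\ge2$, $\Lambda=\log_{k-1}K\ge\Lambda_0$ and $R\ge\Lambda$. If $(Z,B,y)$ is balanced and $B$ lies in a set of $k$ points, then $J\ge3(\Lambda-3\log\Lambda)^{1/3}$.
\end{lemma}

These lemmas and Lemma \ref{lem:balance} imply the theorem. Indeed, $3(\Lambda-3\log\Lambda)^{1/3}\ge3\Lambda^{1/3}-C\Lambda^{-1/3}$ for large $\Lambda$, and the lower bound of the theorem is trivial for bounded $\Lambda$ once $C$ is large enough. The first step below proves Lemma \ref{lem:upper}, and the other two prove Lemma \ref{lem:lower}.

\subsubsection{1st step: the construction}

Let $k=2$, so that $\Lambda=\log K$. Apply Lemma \ref{lem:add}(i) with $A=\Lambda^{2/3}$ to the constant drift $-\Lambda^{-1/3}$. By \eqref{eq:one}, the resulting drift satisfies
\begin{equation}\label{eq:two}
 J_K(b)\le3(\log K)^{1/3}+2(\log K)^{-1/3},\qquad \|b\|\le(\log K)^{2/3}.
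\end{equation}

Let $k\ge3$. Put $A=\Lambda e^\Lambda$ and $H=(\log_{k-3}K)^4$, so that $\log H=4e^\Lambda$. Since $\Lambda\le\log(A+1)\le\Lambda+\log(2\Lambda)$, \eqref{eq:two} with $A+1$ in place of $K$ gives a $2$-level drift $b^{(2)}$ with
\[
 J_{A+1}(b^{(2)})\le3\Lambda^{1/3}+C\Lambda^{-1/3},\qquad\|b^{(2)}\|\le A .
\]
Lemma \ref{lem:add}(i) then gives a $3$-level drift $b^{(3)}$ with
\[
 J_H(b^{(3)})\le J_{A+1}(b^{(2)})+4/\Lambda,\qquad \|b^{(3)}\|\le A\le(\log K)^2 .
\]
If $k=3$, then $K\le H$ and we are done. If $k\ge4$, then $H\le(\log K)^4$, and we apply Lemma \ref{lem:add}(ii) with $i=k-3$. This adds at most $18H^{-3/4}\le18/\Lambda$ to the cost, and Lemma \ref{lem:upper} follows.

\subsubsection{2nd step: the drifts of a cheap control}

In this step and the next, $\Lambda$ is sufficiently large in terms of $c_0$. We may assume that $J\le V\equiv3\Lambda^{1/3}$. Then $\log(eV^3/c_0)\le\Lambda/2$. Note also that $K\ge\log_{k-2}K=e^\Lambda$.

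If $B$ had at most $k-2$ positive values, \eqref{eq:tower} with $a=0$ would give $\Lambda\le\Lambda/2$. So it has at least $k-1\ge1$ of them. Since $\E[B]=-y\le0$, it also has a negative value $-\beta$. Hence its values are exactly $-\beta$ and $k-1$ positive numbers. Let $a$ be the smallest positive value.

By \eqref{eq:tower} with $m=k-2$, we have $Va\ge\Lambda/2$, so $a\ge1$. By Lemma \ref{lem:gap}(i) for the interval $(0,\min(a,K))$, we have $\min(a,K)\le V^2/c_0\le\Lambda<K$, so $a\le\Lambda$.

If $k\ge3$, let $a'$ be the second smallest positive value. Then \eqref{eq:tower} at $a'$ with $m=k-3$ gives $e^\Lambda\le Va'+\Lambda/2$, so $a'\ge e^\Lambda/\Lambda$.

Finally, the expectation of $(B+\beta)(B-a)\ge0$ yields
\[
 a\beta\le\E[B^2]+(a-\beta)y\le V/c_0+aV,
\]
so $\beta\le V/c_0+V\le\Lambda$. In summary, with $A=e^\Lambda/\Lambda\le K$,
\begin{equation}\label{eq:structure}
 B\in\{-\beta,a\}\cup[A,\infty)\ \text{ a.s.},\qquad 1\le a\le\Lambda,\qquad0<\beta\le\Lambda .
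\end{equation}

\subsubsection{3rd step: the sharp constant}

For $\ell\ge0$, put $w=\ell+1/\beta$ and define
\[
 u(x)=a-\beta+v(x),\qquad
 v(x)=\begin{cases}\dfrac wa\big(e^{a(\ell-x)}-1\big),&0\le x<\ell,\\[1.5ex] -(x-\ell)/\beta,&x\ge\ell .\end{cases}
\]
This $u$ is a test function because $w\ge1/\beta$. We claim that
\begin{equation}\label{eq:three-terms}
 u(0)\le c_0A/2\quad\text{implies}\quad J\ge\ell+\beta^{-1}+a\beta .
\end{equation}
Since $a,\beta\le\Lambda\le R$, we have
\[
 \varphi(a)-au=a\beta-av,\qquad \varphi(-\beta)+\beta u=a\beta+\beta v .
\]
For $r\ge A$, the assumption on $u(0)$ gives $\varphi(r)-ru\ge c_0A^2/2\ge\Lambda^2\ge a\beta$. Thus, by \eqref{eq:structure},
\[
 \varphi(B)-Bu(Z)\ge\begin{cases}a\beta-av(Z),&Z<\ell,\\ a\beta+\beta v(Z),&Z\ge\ell.\end{cases}
\]
For $x<\ell$, we have $-u'(x)=w+av(x)$. For $x\ge\ell$, we have $x-u'(x)+\beta v(x)=w$. In both cases the integrand of \eqref{eq:verify} is at least $w+a\beta$, which proves \eqref{eq:three-terms}.

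We use \eqref{eq:three-terms} twice. For $\ell=0$, we have $u(0)\le\Lambda\le c_0A/2$, and so $1/\beta\le V\le\Lambda$. Next take $\ell=(\Lambda-3\log\Lambda)/a$. Then $w\le2\Lambda$ and
\[
 u(0)\le\Lambda+2e^\Lambda/\Lambda^2\le c_0A/2 .
\]
Hence, by the inequality of arithmetic and geometric means,
\[
 J\ge\ell+\beta^{-1}+a\beta\ge3(a\ell)^{1/3}=3(\Lambda-3\log\Lambda)^{1/3}.
\]
This proves Lemma \ref{lem:lower}, and with it Theorem \ref{thr:k}.

\subsection{The number of levels for a given loss}

We now compare with the unrestricted problem. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and put
\[
 V_*=4^{1/3}\alpha=3.71\ldots,\qquad\psi(x)=\Ai(4^{-1/3}x-\alpha),\qquad\rho(x)=2\psi'(x)/\psi(x),\quad x>0 .
\]
By Appendix \ref{app:Airy}, $\rho$ is convex and strictly decreases from $+\infty$ to $-\infty$. It satisfies $\rho(x)\sim2/x$ as $x\downarrow0$ and $\rho'(x)\to0$ as $x\to\infty$, and
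\begin{gather}
 x-2\rho'(x)-\rho^2(x)=V_*,\label{eq:Riccati}\\
 2x^{-2}\le-\rho'(x)\le2x^{-2}+C,\qquad 0<\psi(x)\le Cxe^{-x}.\label{eq:Airy-bounds}
\end{gather}
For $K\ge1$, define $z_K$ by $2\rho(z_K)=K$. By \eqref{eq:Riccati}, the zero of $\rho$ is less than $V_*$, so $0<z_K<V_*<4$. Furthermore, $z_K\downarrow0$ as $K\to\infty$.

\begin{theorem}\label{thr:number}
For $K\ge1$, we have $V_\infty(K)=V_*-z_K$. There are absolute constants $c,C>0$ such that the following hold for all $K\ge1$ and $0<\delta\le1$.

\noindent (i) If a $k$-speed control has cost at most $V_\infty(K)+\delta$, then
\[
 k\ge\log^*K+c\,\delta^{-1/2}-C .
\]
(ii) There is a $k$-level drift with cost at most $V_\infty(K)+\delta$ and $k\le\log^*K+C\delta^{-1/2}$.
\end{theorem}

The two terms add because they count different drifts. About $\log^*K$ large drifts are needed to keep the process away from the origin, and about $\delta^{-1/2}$ bounded ones are needed to follow $\rho$.

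\subsection{Proof of Theorem \ref{thr:number}}

\begin{lemma}\label{lem:count}
Let $(Z,B,y)$ be balanced with mesh $\theta$, and put $M=\sqrt{20/c_0}$. Let $z\in[z_K,4)$ and $T\ge20$, and assume that $R\ge M$ and $c_0R\ge2\max(|\rho(z)|,|\rho(T+z)|)$. Then
\begin{equation}\label{eq:Airy-lower}
 J\ge V_*-z-2|\rho'(T)| .
\end{equation}
Assume further that $J\le5$ and that $B$ lies in a set of $k$ points, and let $n$ be the number of its values in $[-M,M]$. Then
\begin{equation}\label{eq:n}
 1\le n\le k-\log^*K+C_1,
\end{equation}
and, if $4Mn\theta\le1$, the term $c_1/n^2$ may be added to the right-hand side of \eqref{eq:Airy-lower}. Here $c_1,C_1>0$ depend only on $c_0$.
\end{lemma}

\begin{proof}
The function $u(x)=2\rho(\min(x,T)+z)$ is a bounded test function with $u(0)\le K$ and $|u|\le c_0R$. By \eqref{eq:Riccati}, $x-u'(x)-u^2(x)/4$ equals $V_*-z$ for $x<T$, and is at least $V_*-z-2|\rho'(T)|$ for $x\ge T$. Also, $\varphi(r)-ru+u^2/4$ equals $(r-u/2)^2$ for $|r|\le R$. It is nonnegative for $|r|>R$, because then $|u|\le c_0|r|$. So \eqref{eq:verify} gives
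\begin{equation}\label{eq:square}
 J\ge V_*-z-2|\rho'(T)|+\E\big[(B-\rho(Z+z))^2\,1(Z\le20,\ |B|\le M)\big],
\end{equation}
which implies \eqref{eq:Airy-lower}.

Now let $J\le5$. Then $\E[Z]\le5$ and $\E[B^2]\le M^2/4$. By Markov's inequality, the event $\{Z\le20,|B|\le M\}$ has probability at least $1/2$, so $n\ge1$. By \eqref{eq:tower} with $a=M$, $V=5$ and $m=k-n$, the number $\log_{k-n+1}K$ is bounded in terms of $c_0$. This and \eqref{eq:logstar} give \eqref{eq:n}.

By \eqref{eq:Airy-bounds}, $-\rho'(x+z)\ge1/288$ for $x\in[0,20]$. Let $t=1/(2304Mn)$. The set of $x\in[0,20]$ for which $\rho(x+z)$ is within $t$ of one of the $n$ values is covered by $n$ intervals of length $576t=1/(4Mn)$. By \eqref{eq:spread}, $4Mn\theta\le1$ and $\E[|B|]\le M/2$, the variable $Z$ lies in this set with probability at most $1/4$. Hence the last term of \eqref{eq:square} is at least $t^2/4$.
\end{proof}

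\begin{lemma}\label{lem:grid}
There is an absolute constant $j_0$ such that, for all integers $j\ge j_0$ and all $K\ge1$, some $(\log^*K+2j)$-level drift $b$ satisfies
\[
 J_K(b)\le V_*-z_K+Cj^{-2},\qquad\|b\|\le\max(M_j,(\log K)^4),
\]
where $M_j$ depends only on $j$.
\end{lemma}

\begin{proof}
Let $b$ be any multi-level drift, and let $u(x)=2\rho(x+z_K)$. Since $h'=bh$ and $u(0)=K$, integration by parts gives $Ky=\E[-u'(Z)-Bu(Z)]$. Hence, by \eqref{eq:Riccati},
\begin{equation}\label{eq:excess}
 J_K(b)=V_*-z_K+\int_0^\infty\big(b(x)-\rho(x+z_K)\big)^2h(x)\,dx .
\end{equation}

Put $H_j=2\rho(j^{-3})$. Choose $j_0\ge50$ such that $H_j\ge j^3$ and $\rho(j)\le-1$ for $j\ge j_0$. First assume that $K\le H_j$, that is, $z_K\ge j^{-3}$. Define
\[
 t_i=(i/j)^3\quad(1\le i\le j),\qquad t_i=j/(2j-i)\quad(j\le i\le2j-1).
\]
For $i<j$, we have $t_{i+1}-t_i\le7t_i^{2/3}/j$ and $t_{i+1}\le8t_i$. For $j\le i\le2j-2$, we have $t_{i+1}-t_i\le2t_i^2/j$. The points $t_i$ cut $[z_K,j)$ into at most $2j-2$ intervals. Let $r(x)$ be the average of $\rho$ over the interval containing $x$, and let $r(x)=\rho(j)$ for $x\ge j$. By \eqref{eq:Airy-bounds},
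\[
 |r(x)-\rho(x)|\le\begin{cases}Cj^{-1}(x^{-4/3}+x^2),&z_K\le x<j,\\ C(x-j),&x\ge j.\end{cases}
\]

Take $b(x)=r(x+z_K)$, which is bounded in terms of $j$. By \eqref{eq:density}, $h(x)$ is proportional to $g(x+z_K)$, where $g(x)=\psi^2(z_K)\exp(\int_{z_K}^xr(v)dv)$. On $[z_K,j]$, $\log g$ is the piecewise linear interpolation of $\log\psi^2$, which is concave because its derivative is $\rho$. So $g\le\psi^2$ there, and $g(x)\le\psi^2(j)e^{-(x-j)}$ for $x\ge j$. The intervals meeting $[4,5]$ have length at most $1$, so $\int_{z_K}^\infty g(x)dx\ge\min_{[3,6]}\psi^2>0$. Therefore the integral in \eqref{eq:excess} is at most
\[
 Cj^{-2}\int_0^\infty(x^{-4/3}+x^2)^2x^2e^{-2x}dx+C\psi^2(j)\le Cj^{-2}.
\]

If $K>H_j$, take the drift just constructed for the price $H_j$, and apply Lemma \ref{lem:add}(ii) with $H=H_j$ and $i=\log^*K$. The claim follows because $z_{H_j}>z_K$ and $H_j^{-3/4}\le j^{-2}$.
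\end{proof}

For a stationary control, apply Lemma \ref{lem:count} with $c_0=1$, $R=\infty$, $\theta=0$ and $z=z_K$, and let $T\to\infty$. This gives $V_\infty(K)\ge V_*-z_K$, and Lemma \ref{lem:grid} with $j\to\infty$ gives equality. Under the assumption of (i), $J_K\le V_*+1<5$, so the same argument gives $\delta\ge c_1/n^2$. Together with \eqref{eq:n}, this proves (i). Part (ii) follows from Lemma \ref{lem:grid} with $j$ of order $\delta^{-1/2}$.

\subsection{The $M/M/1$ queue with $k$ arrival rates}

Let $Q(\cdot)$ be a queue length process which jumps down by one with intensity $1(Q(t)>0)$ and up by one with a nonanticipating intensity $\lambda(t)\in[0,\lambda_{\max}]$, where $1<\lambda_{\max}<\infty$. We call it a \emph{policy} if the distribution of $(Q(t),\lambda(t))$ does not depend on $t$ and $\E[Q(0)]<\infty$. We write $(Q,\lambda)$ for $(Q(0),\lambda(0))$. An arrival rate $\lambda$ earns reward at rate $F(\lambda)$.

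\begin{condition}\label{cond:F}
The function $F:[0,\lambda_{\max}]\to\R$ is concave and twice differentiable at $1$, with $\kappa\equiv F'(1)>0$ and $q\equiv-F''(1)/2>0$.
\end{condition}

The \emph{regret} of a policy is $F(1)-\E[F(\lambda)]$. Let $\overline Q_k(\eps)$ be the infimum of $\E[Q]$ over the policies with regret at most $\eps$ for which $\lambda$ lies in a set of $k$ points. Let $\overline Q_\infty(\eps)$ be the same infimum without the last restriction.

\begin{theorem}\label{thr:queue}
Assume Condition \ref{cond:F}, let $k=k(\eps)\ge2$, and let $\eps\downarrow0$.

\noindent (i) If $k-\log^*(1/\eps)\to-\infty$, in particular if $k$ is fixed, then
\[
 \overline Q_k(\eps)\sim2\sqrt{\frac{q\,\log_{k-1}(\eps^{-1/2})}{\eps}} .
\]
(ii) We have $\overline Q_\infty(\eps)\sim4(\alpha/3)^{3/2}\sqrt{q/\eps}$. The ratio $\overline Q_k(\eps)/\overline Q_\infty(\eps)$ stays bounded if and only if $k-\log^*(1/\eps)$ is bounded below. It tends to $1$ if and only if $k-\log^*(1/\eps)\to\infty$.

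\noindent All the upper bounds are attained by policies whose arrival rate is a step function of the queue length with at most $k$ levels.
\end{theorem}

\begin{remark}
For $k=2$, (i) reads $\overline Q_2(\eps)\sim(|F''(1)|\,\eps^{-1}\log\eps^{-1})^{1/2}$, whose order agrees with the lower bound of \cite{QuVarma}. A third rate reduces this to $(2|F''(1)|\,\eps^{-1}\log\log\eps^{-1})^{1/2}$.
\end{remark}

\subsection{Proof of Theorem \ref{thr:queue}}

Let $\pi_n=\Prob[Q=n]$. The mean numbers of jumps from $n$ to $n+1$ and from $n+1$ to $n$ in unit time are equal, so
\begin{equation}\label{eq:crossing}
 \E[\lambda1(Q=n)]=\pi_{n+1},\qquad n\ge0 .
\end{equation}
In particular, $\E[\lambda]=1-\pi_0$. With $G(v)=F(1)+\kappa v-F(1+v)$, it follows that
\begin{equation}\label{eq:regret}
 F(1)-\E[F(\lambda)]=\E[G(\lambda-1)]+\kappa\pi_0 .
\end{equation}
The function $G$ is convex on a bounded interval, and $G(v)\sim qv^2$ as $v\to0$. Hence we can fix $c_0\in(0,1]$ such that $G(v)\ge c_0qv^2$ on the whole interval.

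For $2\le k\le\infty$, define $\widetilde V_k(\eps)$ and $K_\pm$ by
\[
 \overline Q_k(\eps)=2\sqrt{q/\eps}\,\big(\widetilde V_k(\eps)/3\big)^{3/2},\qquad K_\pm=\eps^{-1/2}(\log\eps^{-1})^{\pm1}.
\]
The first two steps compare $\widetilde V_k(\eps)$ with the costs studied above.

\subsubsection{1st step: from a policy to a balanced triple}

Let $w=\max(1,\widetilde V_k(\eps))+\eps$. Take a policy with at most $k$ rates, regret at most $\eps$ and $\E[Q]\le2\sqrt{q/\eps}\,(w/3)^{3/2}$. Put
\[
 s=\sqrt{qw/(3\eps)},\qquad Z=(Q+1)/s,\qquad B=s(\lambda-1),\qquad y=s\pi_0 .
\]
By \eqref{eq:crossing}, $\E[B1(Q=n)]=s(\pi_{n+1}-\pi_n)$. For a bounded test function $u$, summation by parts and convexity give
\[
 \E[Bu(Z)]+u(0)y=\sum_{n\ge0}\pi_n\,s\Big(u\big(\tfrac ns\big)-u\big(\tfrac{n+1}s\big)\Big)\ge\E[-u'(Z)] .
\]
Moreover, $s\pi_n=-\E[B1(Q\ge n)]\le\E[|B|]$, and an interval $I$ contains at most $s|I|+1$ possible values of $Z$. Thus $(Z,B,y)$ is balanced with mesh $1/s=O(\sqrt\eps)$.

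We have $\E[Z]\le2w/3+1/s$. Multiplying \eqref{eq:regret} by $s^2/q$ gives
\[
 \E\big[s^2G(B/s)/q\big]+(\kappa s/q)\,y\le w/3 .
\]
Take $R=\eps^{-1/4}$ and $K=K_-$ in \eqref{eq:J}. Since $s\ge\sqrt{q/(3\eps)}$, we have $R/s\to0$ and, for small $\eps$, $\kappa s/q\ge K_-$. Hence $s^2G(B/s)/q\ge(1-o(1))\varphi(B)$, and
\begin{equation}\label{eq:to-triple}
 J\le(1+o(1))\max(1,\widetilde V_k(\eps)),
\end{equation}
where the $o(1)$ terms are deterministic and do not depend on $k$.

\subsubsection{2nd step: from a multi-level drift to a policy}

Put $m=(\log\eps^{-1})^4$. For each small $\eps$, let $b$ be a multi-level drift with at most $\min(k,m)$ levels, $\|b\|\le m$ and $J_{K_+}(b)\le\log\eps^{-1}$. We show that
\begin{equation}\label{eq:to-policy}
 \widetilde V_k(\eps)\le(1+o(1))J_{K_+}(b).
\end{equation}
Let $(Z,B,y)$ and $h$ belong to $b$. Fix $\eta\in(0,1)$, and put
\[
 p=\E[B^2]+K_+y+\eta,\qquad s=(1+\eta)\sqrt{qp/\eps}.
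\]
Then $m^4/s\to0$ and, for small $\eps$, $\kappa s/q\le K_+$. Use the arrival rate $\lambda_n=\exp(b(n/s)/s)$ in state $n$. These rates tend to $1$ uniformly, and they are constant and less than $1$ for large $n$. So they define a policy with at most $k$ levels, and $\pi_n$ is proportional to $\exp(s^{-1}\sum_{i<n}b(i/s))$.

The function $b$ is constant on all but at most $m-1$ of the cells $[n/s,(n+1)/s)$. Hence, for $x$ in the $n$th cell,
\[
 \Big|s^{-1}\sum_{i<n}b(i/s)-\int_0^xb(v)dv\Big|\le2m^2/s .
\]
After normalization, \eqref{eq:density} gives $s\pi_n=(1+o(1))h(x)$, uniformly in $n$ and in such $x$. By \eqref{eq:spread}, the exceptional cells have total $h$-mass at most $m^2/s$, and $b^2\le m^2$. Therefore
\[
 \E[Q]\le(1+o(1))s\E[Z],\qquad s\pi_0=(1+o(1))y,\qquad\sum_n\pi_nb^2(n/s)\le(1+o(1))\big(\E[B^2]+m^4/s\big).
\]
Since $G(\lambda_n-1)=(q+o(1))s^{-2}b^2(n/s)$ uniformly in $n$, \eqref{eq:regret} shows that the regret is at most $(1+o(1))qp/s^2$. This is less than $\eps$ for small $\eps$. By the inequality of arithmetic and geometric means,
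\[
 \sqrt p\;\E[Z]\le2\Big(\frac{p+\E[Z]}3\Big)^{3/2}=2\Big(\frac{J_{K_+}(b)+\eta}3\Big)^{3/2}.
\]
Hence $\widetilde V_k(\eps)\le(1+\eta+o(1))^{2/3}(J_{K_+}(b)+\eta)$. Since $\eta$ is arbitrary and $J_{K_+}(b)\ge V_\infty(1)>0$, \eqref{eq:to-policy} follows.

\subsubsection{3rd step: the asymptotics}

For small $\eps$, each of $\log^*K_\pm$ and $\log^*(\eps^{-1/2})$ is within $1$ of $\log^*(1/\eps)$. Let $\Lambda=\log_{k-1}(\eps^{-1/2})$.

Under the assumption of (i), $\Lambda\to\infty$ by \eqref{eq:logstar}. We also have $\log_{k-1}K_\pm\sim\Lambda$. This is clear for $k=2$. For $k\ge3$, it holds because $\log\log K_\pm-\log\log(\eps^{-1/2})\to0$ and $x\mapsto\log\max(1,x)$ is $1$-Lipschitz. Now Lemma \ref{lem:lower} with \eqref{eq:to-triple}, and Lemma \ref{lem:upper} with \eqref{eq:to-policy}, give $\widetilde V_k(\eps)\sim3\Lambda^{1/3}$. This is (i).

For (ii), fix $z\in(0,4)$ and $T\ge20$. The triple of the 1st step satisfies the assumptions for \eqref{eq:Airy-lower} when $\eps$ is small. Let $\eps\downarrow0$, and then $z\downarrow0$ and $T\to\infty$. By \eqref{eq:to-triple}, we get $\liminf\widetilde V_\infty(\eps)\ge V_*$. If $k-\log^*(1/\eps)\to\infty$, then Lemma \ref{lem:grid} and \eqref{eq:to-policy} give $\limsup\widetilde V_k(\eps)\le V_*+Cj^{-2}$ for every $j\ge j_0$. Since $\widetilde V_\infty\le\widetilde V_k$, both converge to $V_*$. This proves the formula for $\overline Q_\infty(\eps)$, and shows that the ratio tends to $1$ in this case.

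Conversely, suppose that, along a sequence $\eps\downarrow0$, $\widetilde V_k(\eps)\to V_*$ while $k-\log^*(1/\eps)$ is bounded above. The triples of the 1st step then have $J\le5$ eventually, and their meshes tend to $0$. By \eqref{eq:n}, $n$ is bounded by some $n_0$. The last assertion of Lemma \ref{lem:count}, with the same limits as above, gives $V_*\ge V_*+c_1/n_0^2$, a contradiction.

Finally, if $k-\log^*(1/\eps)$ is not bounded below, the proof of (i) applies along a subsequence, so the ratio is unbounded. If it is bounded below, put $i=\min(k-1,\log^*K_+)$. By \eqref{eq:logstar}, $(\log_iK_+)^4\le H$ for some constant $H\ge2$. Lemma \ref{lem:add}(ii), applied to $b\equiv-1$, gives an $(i+1)$-level drift of bounded cost to which \eqref{eq:to-policy} applies. So the ratio is bounded, and Theorem \ref{thr:queue} is proved.

\section{Proofs of preliminary lemmas}\label{sec:prelim}

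\subsection{Proof of Lemma \ref{lem:balance}}

Let $u$ be bounded, nonincreasing and Lipschitz on $\R_+$, and extend it by $u(0)$ to the negative half-line. Let $u'$ be a bounded nonpositive Borel version of its derivative. Apply \eqref{eq:Ito} to $f(x)=-\int_0^xu(v)dv$. Since $Y(\cdot)$ increases only when $Z(t)=0$,
\begin{align*}
 f(Z(1))-f(Z(0))={}&-\int_0^1u(Z(s))\Sigma(s)dW(s)-\int_0^1u(Z(s))B(s)ds\\
 &-u(0)Y(1)-\frac12\int_0^1u'(Z(s))\Sigma^2(s)ds .
\end{align*}
By Condition \ref{cond:control}, all terms are integrable, and both the left-hand side and the stochastic integral have mean zero. Hence
\[
 \E[Bu(Z)]+u(0)y=\tfrac12\E[-u'(Z)\Sigma^2(0)]\ge\E[-u'(Z)],
\]
which contains \eqref{eq:balance}. For \eqref{eq:spread}, take $u(x)=-|I\cap[0,x]|$ and $u'=-1_I$, and note that $u(0)=0$ and $|u|\le|I|$.

\subsection{Proof of Lemma \ref{lem:gap}}

(i) Let $\ell>0$ solve $\ell^2e^{a\ell}=c_0A$, and define
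\[
 u(x)=\ell\int_0^{\max(\ell-x,0)}e^{at}dt .
\]
This is a bounded test function with $0\le u\le c_0A\le K$. It satisfies $-u'=\ell+au$ on $[0,\ell)$, and it vanishes on $[\ell,\infty)$. If $B\ge A$, then $\varphi(B)-Bu(Z)\ge B(c_0B-u(Z))\ge0$. If $B\le a$, then $\varphi(B)-Bu(Z)\ge-au(Z)$. So the integrand of \eqref{eq:verify} is at least
\[
 Z-u'(Z)-au(Z)=Z+\ell\,1(Z<\ell)\ge\ell .
\]
Thus $\ell\le J\le V$, and $c_0A=\ell^2e^{a\ell}\le V^2e^{aV}$.

(ii) Put $D=\log(V^3/c_0)\ge0$ and $\tau(r)=Vr+D+1$. The claim is that $\log_{m+1}K\le\tau(a)$. It is trivial if $a\ge K$. Otherwise, let $a_1<\dots<a_n$ be the values of $B$ in $(a,K)$, where $0\le n\le m$, and put $a_0=a$ and $a_{n+1}=K$. By (i) and $D+1\le e^D$,
\[
 \tau(a_{i+1})\le e^{D+Va_i}+D+1\le2e^{D+Va_i}\le e^{\tau(a_i)},\qquad0\le i\le n .
\]
Since $K\le\tau(a_{n+1})$, taking $n+1$ logarithms gives $\log_{m+1}K\le\log_{n+1}K\le\tau(a)$.

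\subsection{Proof of Lemma \ref{lem:add}}

(i) Put $\ell=A^{-1}\log K$. Let $\tilde b(x)=A$ for $x<\ell$ and $\tilde b(x)=b(x-\ell)$ for $x\ge\ell$. Let $h$ and $(Z,B,y)$ belong to $b$, and let $(\tilde Z,\tilde B,\tilde y)$ belong to $\tilde b$. By \eqref{eq:density}, the density of $\tilde Z$ is proportional to
\[
 ye^{A(x-\ell)}1(x<\ell)+h(x-\ell)1(x\ge\ell),
\]
and this function has integral at least $1$. Hence
\[
 \E[\tilde Z]\le\ell+\E[Z],\qquad\E[\tilde B^2]\le\E[B^2]+Ay,\qquad\tilde y\le ye^{-A\ell}=y/K .
\]
Substituting these bounds into \eqref{eq:cost} proves (i).

(ii) Write $L_r=\log_rK$, and let $n\le i$ be the least index with $L_n^4\le H$. If $n=0$, then $K\le H$, and we take $\tilde b=b$. Otherwise, put $K_r=L_r^4$ for $r<n$ and $K_n=H$. For $r<n$, we have $L_r>H^{1/4}>1$, so $\log K_r=4L_{r+1}\le4K_{r+1}^{1/4}$.

Apply (i) for $r=n-1,\dots,0$ in turn, with $K_r$ in place of $K$ and with $A=K_{r+1}-1\ge K_{r+1}/2$. The new drifts are at most $\max(H,(\log K)^4)$. Since $K\le K_0$, the final drift $\tilde b$ satisfies
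\[
 J_K(\tilde b)\le J_H(b)+8\sum_{r=1}^nK_r^{-3/4}=J_H(b)+8H^{-3/4}+8\sum_{r=1}^{n-1}L_r^{-3}.
\]
For $r<n$, we have $L_r=e^{L_{r+1}}\ge2L_{r+1}$, and $L_{n-1}>H^{1/4}$. So the last sum is at most $\frac87H^{-3/4}$, and (ii) follows.

\section{Concluding remarks}\label{sec:concluding}

\subsection{Approximation by simple functions}

Lemma \ref{lem:gap} limits the approximation proposed in \cite[Section 5.2]{Miya-SRBM} in a way which does not involve $K$. Suppose that a $k$-speed control satisfies $\E[Z+B^2]\le V-1$. Then $J_K\le V$ whenever $Ky\le1$, and $B$ has at most $k-1$ positive values. So \eqref{eq:tower} with $a=0$ shows that $y>0$ and
\[
 \log_{k-1}\frac1{\E[Y(1)]}\le eV^3 .
\]
Thus, if the mean and the energy are bounded, the regulator rate of a $k$-level SRBM with variances at least $2$ cannot be smaller than the reciprocal of a tower of $k-1$ exponentials. The height of this tower is correct up to an additive constant. Indeed, let $\log_{k-1}K=1$, and apply Lemma \ref{lem:add}(ii) with $b\equiv-1$ and $H=2$. This gives a $k$-level SRBM with $\E[Z+B^2]\le15$ and $\E[Y(1)]\le15/K$.

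\subsection{Scope of the results}

Since $\log^*K\le4$ for $K\le10^{10^6}$, Theorem \ref{thr:number} says that in practice the required number of levels depends on the accuracy and hardly on the price. The divergence in Theorem \ref{thr:k} is correspondingly slow for $k\ge3$. We have not determined the constant in front of $\delta^{-1/2}$.

Theorem \ref{thr:queue} concerns exponential service and control of the arrival rate. We expect the same laws for the multi-level queue of \cite{AtarMiya} under suitable tail conditions, but we have not proved this. The limit theorems of \cite{AtarMiya,KMS} do not apply directly, because the scaled drifts of our lower levels diverge while their scaled lengths vanish.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Generalized Ito formula}

Let $X(\cdot)$ be a continuous semi-martingale, and let $f:\R\to\R$ have a Lipschitz derivative. Then $f$ is a difference of convex functions. The Ito--Tanaka formula and the occupation density formula \cite[Theorem 22.5]{Kall} give
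\begin{equation}\label{eq:Ito}
 f(X(t))=f(X(0))+\int_0^tf'(X(s))dX(s)+\frac12\int_0^tf''(X(s))d[X]_s
\end{equation}
for any bounded Borel version $f''$ of the almost everywhere derivative of $f'$.

\subsection{The Airy function}\label{app:Airy}

The following facts are in \cite[Chapter 9]{NIST}. The function $\Ai$ is entire of order $3/2$, and $\Ai''(x)=x\Ai(x)$. It is positive on $\R_+$, and $\Ai(x)=O(\exp(-\frac23x^{3/2}))$ as $x\to\infty$. Its zeros $-\alpha_1>-\alpha_2>\cdots$ are real, negative and simple, with $\alpha_1=\alpha$ and $\alpha_n\sim(3\pi n/2)^{2/3}$.

Hence $4\psi''=(x-V_*)\psi$, which gives \eqref{eq:Riccati}. The simple zero of $\psi$ at $0$ and the decay of $\Ai$ give the bound on $\psi$ in \eqref{eq:Airy-bounds}, and also $\rho(x)\sim2/x$ as $x\downarrow0$. By Hadamard's factorization theorem,
\[
 -\rho'(x)=2\sum_{n\ge1}\big(x+4^{1/3}(\alpha_n-\alpha)\big)^{-2},\qquad x>0 .
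\]
So $\rho$ is strictly decreasing and convex, $\rho'(x)\to0$ as $x\to\infty$, and the bounds on $\rho'$ in \eqref{eq:Airy-bounds} hold. Finally, \eqref{eq:Riccati} gives $\rho^2(x)\ge x-V_*$, so $\rho(x)\to-\infty$ as $x\to\infty$.

\end{document}
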